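# Testing probability distributions with few conditioning sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional sampling oracle for a distribution over $[N]$ accepts exponentially many query sets. We ask how many are needed when the list of permitted sets, the *menu*, is fixed before the distribution is chosen.

We show that $N$ sets suffice for all label-invariant tasks that involve a constant number of distributions and tolerate a small constant perturbation of the input. There is a single, non-explicit menu of at most $N$ sets on which every $q$-query algorithm for such a task can be run with $q\cdot\tilde O(\log\log N)$ queries. The same menu tests identity to any known distribution with a number of queries independent of $N$. The pair and interval oracles, which have $\Theta(N^2)$ sets, cannot do this.

We also determine the trade-off for smaller menus. For the basic problems, the best menu of $M\le N/2$ sets behaves like ordinary sampling on a domain of size $K=N/M$. Testing uniformity takes $\Theta(\sqrt K/\epsilon^2)$ queries. For small constant $\epsilon$, testing identity takes $\Theta(\sqrt K)$ queries, and estimating the distance to a known distribution takes $\Theta(K/\log K)$. For two unknown distributions the bounds are $\Theta(K^{2/3})$ and $\Theta(K/\log K)$, up to an additive $\tilde O(\log\log N)$. The lower bounds hold for every menu and follow from one exact reduction.

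## 1 Introduction

### 1.1 Background: conditional sampling and its restrictions

Testing whether a distribution $D$ over $[N]$ is uniform takes $\Theta(\sqrt N/\epsilon^2)$ independent samples [Pan08, VV17]. Canonne, Ron and Servedio [CRS15] and Chakraborty, Fischer, Goldhirsh and Matsliah [CFGM16] removed this barrier by letting the tester name a set $S$ and sample from $D$ conditioned on $S$. With this COND oracle and constant $\epsilon$, a constant number of queries suffices to test identity to a known distribution [CRS15], and even to estimate the distance to it [Nar21]. For two unknown distributions, both tasks take $\tilde\Theta(\log\log N)$ queries [FJO+15, CCK24, AFL25].

An oracle that answers every subset is a strong assumption, so [CRS15] also studied conditioning on pairs (PCOND) and on intervals (ICOND). Each allows $\Theta(N^2)$ sets, and each needs $(\log N)^{\Omega(1)}$ queries to test identity. The $O(N)$ dyadic intervals support polylogarithmic algorithms [CRS15, AFL24], whereas the doubly logarithmic algorithms above condition on random subsets of the domain. It is therefore natural to ask how much of the power of COND comes from the number of sets it offers.

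### 1.2 Conditional sampling from a menu

**Definition 1.** A *menu* is a family $\mathcal F$ of nonempty subsets of $[N]$ that contains $[N]$. An *$\mathcal F$-query* to $D$ names a set $S\in\mathcal F$ and receives an independent draw from the conditional distribution $D_S$. Queries may be adaptive.

If $D(S)=0$, we let $D_S$ be an arbitrary distribution on $S$, unknown to the algorithm. This includes the convention of [CFGM16]. It is more permissive than that of [CRS15], where such a query ends the execution. Our lower bounds hold under either convention.

**Motivation and discussion.** Each set in a menu stands for something prepared in advance, such as a stratum of a survey, an index in a database, or a data provider. Also, $\log|\mathcal F|$ is the number of bits needed to name a query. Menu size is thus a measure of simplicity that applies to every variant of COND. Size one gives the standard model.

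The algorithm knows the menu, and must succeed on every input, including inputs chosen with knowledge of the menu.

### 1.3 Our results

Throughout, let
$$K=\max\{2,N/M\},\qquad \mathcal L=\log\log N\cdot\log\log\log N,$$
where each logarithm is taken to be at least 1. For all $N$ and $M$ we prove the existence of a menu $\mathcal F_{N,M}$ of at most $M$ sets with the properties below. It does not depend on the task or on any accuracy parameter.

**Simulating the unrestricted oracle.** An input is a tuple $\mathbf D=(D_1,\dots,D_k)$, where $k$ is a constant. A *relabeling* applies one permutation of $[N]$ to all of its members. Two tuples are *$\delta$-close* if corresponding members are within total variation distance $\delta$.

**Theorem 1.** *Let $A$ make at most $q$ unrestricted COND queries to a $k$-tuple, and let $\delta\in(0,1)$. There is an algorithm $A'$ that makes at most*
$$q\cdot\mathrm{poly}(1/\delta)\cdot(K+\mathcal L)$$
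*queries from $\mathcal F_{N,M}$ and has the following property. On every input $\mathbf D$, the output distribution of $A'$ is within total variation distance $\delta$ of a mixture of output distributions of $A$ on tuples that are $\delta$-close to relabelings of $\mathbf D$.*

For example, suppose the distance to a label-invariant property can be estimated to within $\epsilon$ using $q$ COND queries. Then a menu of $N$ sets estimates it to within $\epsilon+\delta$ using $q\cdot\mathrm{poly}(1/\delta)\cdot\mathcal L$ queries.

**The trade-off between sets and queries.** For the problems of [CRS15] we give sharper algorithms and matching lower bounds.

**Theorem 2.** *The bounds in Table 1 hold for all $N\ge2$, all $M\ge1$, and all $\epsilon$ below an absolute constant.*

| Problem | Upper bound with $\mathcal F_{N,M}$ | Lower bound for every menu of $M$ sets |
|---|---|---|
| Uniformity | $O(\sqrt K/\epsilon^2)$ | $\Omega(\sqrt K/\epsilon^2)$ |
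| Identity to a known $D^*$ | $O(\sqrt K/\epsilon^2)+\mathrm{poly}(1/\epsilon)$ | $\Omega(\sqrt K/\epsilon^2)$ |
| Equality of unknown $D_1,D_2$ | $O\big(\frac{K^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt K}{\epsilon^2}\big)+\mathrm{poly}(1/\epsilon)\mathcal L$ | $\Omega\big(\frac{K^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt K}{\epsilon^2}\big)$ |
| Distance to a known $D^*$ | $\mathrm{poly}(1/\epsilon)\frac{K}{\log K}$ | $\Omega\big(\frac K{\log K}\big)$ |
| Distance between unknown $D_1,D_2$ | $\mathrm{poly}(1/\epsilon)\big(\frac{K}{\log K}+\mathcal L\big)$ | $\Omega\big(\frac K{\log K}\big)$ |

*Table 1. The lower bounds involving $D^*$ are for uniform $D^*$. The third and fifth problems also need $\tilde\Omega(\log\log N)$ queries, even with unrestricted COND [CCK24].*

For constant $\epsilon$, the distance to uniformity takes $O(1)$ COND queries [CRS15]. The fourth row therefore shows that the factor $K$ in Theorem 1 is optimal up to $\log K$.

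We count only queries. The menu comes from the probabilistic method, and we have not optimized the polynomials in $1/\epsilon$ and $1/\delta$.

#### 1.3.1 A high-level discussion of the proofs

The main step is to estimate $D(x)$ using $O(N)$ sets. For each power of two $m$, we hash the domain into $m$ cells in several ways, join the cells by an expander, and allow the union of any two adjacent cells. We choose the degrees to be small powers of $N/m$, so the number of sets is a geometric series with sum $O(N)$.

A cell has average mass $1/m$, so it can serve as a reference weight for $x$. This average may, however, come from a few very heavy cells that we never see. We therefore use the *lighter of two random cells* as the reference. Its expected mass is insensitive to heavy cells. We can measure that mass in absolute terms by sampling from $D$, and in units of $D(x)$ by querying cells near $x$. Comparing the two measurements gives $D(x)$.

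The lower bound is linear algebra. Given $M$ sets, we color the domain fractionally with $\Theta(N/M)$ colors, so that every set is exactly balanced and almost every point has a single color. When the input is determined by the colors, a query is worth no more than one sample of a color.

### 1.4 Related work

The closest algorithms are those of Falahatgar et al. [FJO+15] and Adar, Fischer and Levi [AFL25]. We take from them the ideas of comparing a point with a random set of matching mass and of finding that mass by binary search. The mass estimator of [AFL25] makes $O(\log\log N)+\mathrm{poly}(1/\epsilon)$ unrestricted queries. Simulating an evaluation oracle, and calibrating a reference by measuring it in two ways, both go back to [CRS15]. Rebuilding a distribution up to relabeling from weighed samples underlies the testers of [CFGM16, AFL25]. In Section 5 we do this lazily, by Poisson thinning.

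Gouleakis, Tzamos and Zampetakis [GTZ17] study query sets described by small circuits. Kleinberg, Saberi, Tan and Velegkas [KSTV26] study learning from an arbitrary fixed family of conditioning sets, and ask about testing and estimation in that setting. Expanders were used to derandomize domain compression in distributed testing in [ACH+20].

Our hash functions form a lossless expander [CRVW02]. The grouping argument in Lemma 4 is borrowed from sparse recovery [BGI+08]. The rounding in Section 6 is in the spirit of Beck and Fiala [BF81].

## 2 Preliminaries

### 2.1 Definitions

A tester distinguishes distance $0$ from total variation distance at least $\epsilon$. An estimator has additive error $\epsilon$. Both succeed with probability at least $2/3$. Constants and polynomials may depend on $k$.

For a tuple $\mathbf D$, write $p(x)=(D_1(x),\dots,D_k(x))$. The $\ell_1$ norm of a vector $v$ is written $|v|$.

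**Definition 2.** An *$\alpha$-weighed sample* is a random pair $(x,V)\in[N]\times\mathbb R_{\ge0}^k$ in which $x$ has probability $|p(x)|/k$ and, with probability at least $1-\alpha$,
$$|V-p(x)|\le\alpha|p(x)|.$$
When this inequality holds, the sample is *accurate*.

### 2.2 Useful tools

**Fact 1** (powers of constant-degree expanders; see [HLW06]). *There is a constant $c$ such that, for all $n$ and all $\lambda\in(0,1/2]$, some regular multigraph on $n$ vertices has degree at most $\lambda^{-c}$ and a random-walk operator of norm at most $\lambda$ on mean-zero functions.*

**Fact 2.** *In the standard model on $n\ge2$ points, the following hold for $\epsilon$ below an absolute constant.*

1. *Identity can be tested with $O(\sqrt n/\epsilon^2)$ samples, and this is necessary even for uniformity [Pan08, VV17].*
2. *Testing equality of two unknown distributions takes $\Theta(n^{2/3}/\epsilon^{4/3}+\sqrt n/\epsilon^2)$ samples [CDVV14].*
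3. *The distance between two unknown distributions can be estimated with $\mathrm{poly}(1/\epsilon)\,n/\log n$ samples. Estimating the distance to uniformity needs $\Omega(n/\log n)$ samples [VV11].*

The next lemma is a form of Levin's work investment strategy (see [Gol17]).

**Lemma 1.** *Suppose one query draws a random item with a value $\Delta\in[0,1]$. Suppose $Q(t)\ge1$ queries distinguish $\Delta=0$ from $\Delta\ge t$ for a given item, where $t^{4/3}Q(t)$ is nonincreasing. Then $O(Q(\epsilon/4))$ queries distinguish $\mathbb E\Delta=0$ from $\mathbb E\Delta\ge\epsilon$.*

**Proof.** Let $t_j=2^j\epsilon/4$ for $j\ge0$. Since $\mathbb E\Delta\le\epsilon/4+\sum_j2t_j\Pr[\Delta\ge t_j]$, in the second case some $j$ has $\Pr[\Delta\ge t_j]\ge2^{-j-1}(j+1)^{-2}$. For each $j$ with $t_j\le1$, draw $O(2^j(j+1)^2)$ items. Test each at threshold $t_j$ by a majority of $O(j+1)$ runs, and reject if any test rejects. A union bound gives correctness. The cost is $O(Q(t_0))\sum_j(j+1)^32^{-j/3}$. ∎

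## 3 Some useful procedures

In this section we build a menu $\mathcal F_N$ of $O(N)$ sets and use it to weigh points.

### 3.1 The menu $\mathcal F_N$

Let $\gamma=1/(12c+4)$, and let $t_0$ be a sufficiently large absolute constant. A *level* is a power of two $m$ such that
$$t(m):=\min\{m,N/m\}\ge t_0.$$
For a level $m$, let $\eta=\eta(m)$ be the power of two in $[t(m)^{-\gamma},2t(m)^{-\gamma})$. Put $\kappa=\eta m$, which is an integer, and $d=\lceil2\eta^{-1}\ln(eN/\kappa)\rceil$. Below, $\sigma$ is uniform in $[d]$.

**Lemma 2.** *There are maps $h_1,\dots,h_d:[N]\to[m]$ such that $\mathrm{col}_\sigma(A):=|A|-|h_\sigma(A)|$ satisfies*
$$\mathbb E_\sigma\,\mathrm{col}_\sigma(A)\le8\eta\kappa\qquad\text{whenever }|A|\le2\kappa.$$

**Proof.** The function $\mathrm{col}_\sigma$ is monotone, so it suffices to treat $|A|=2\kappa$. Choose the maps at random and expose their values on $A$ one at a time. Each value repeats an earlier value of the same map with probability at most $2\eta$. By a Chernoff bound, there are more than $8\eta\kappa d$ repeats with probability at most $e^{-4\eta\kappa d/3}\le(eN/\kappa)^{-8\kappa/3}$. There are fewer than $(eN/\kappa)^{2\kappa}$ choices of $A$. ∎

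The *cells* of the level are the elements of $[d]\times[m]$. The cell $v=(\sigma,i)$ represents the set $R_v=h_\sigma^{-1}(i)$. We write $v_\sigma(x)=(\sigma,h_\sigma(x))$. Place on the cells a graph from Fact 1 with $\lambda=\eta^3$.

The menu $\mathcal F_N$ consists of:

- the set $[N]$ and all singletons;
- the edges of a graph on $[N]$ given by Fact 1 with $\lambda=1/2$;
- for every level and every two adjacent cells $u,v$, the set $R_u\cup R_v$, if it is nonempty.

**Lemma 3.** *There is an absolute constant $C\ge1$ such that $|\mathcal F_N|\le CN$.*

**Proof.** Put $s=N/m$. Since $1/\eta\le s^\gamma$, we have $d=O(s^\gamma\log s)$, and the graph on the cells has degree at most $s^{3c\gamma}$. The level therefore contributes $O(ms^{1/4}\log s)=O(N/\sqrt s)$ sets. The values of $s$ form a geometric progression. ∎

### 3.2 The procedure THRESHOLD

This procedure compares $D(x)$ with a number $\tau\ge\xi/N$, to a relative accuracy $\xi\in(0,1/2]$. Set
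$$\zeta=\xi^2/2000,\qquad\omega=\xi\zeta/1000,\qquad T=1/\omega.$$
Choose a power of two $t_1=\mathrm{poly}(1/\xi)$ with $t_1\ge t_0$, and call a level *usable* if $t(m)\ge t_1$. We take $t_1$ large enough that
$$\eta(m)\le\omega^2\ \text{ for every usable }m,\qquad\sum_{m\text{ usable}}\sqrt{\eta(m)}\le\xi.\tag{1}$$
This is possible because the sum is bounded by two geometric series.

Fix $D$ and a usable level. The *load* of a cell is $\ell(v)=mD(R_v)$, so the average load is 1. Let $g(z)$ be the fraction of cells with load greater than $z$. Let $g_v(z)$ be the same fraction among the neighbors of $v$. Define
$$Z=\int_0^\infty g(z)^2\,dz.$$
This is the expected minimum of the loads of two independent uniform cells. Since $\int g=1$ and $g(z)\le\min\{1,1/z\}$,
$$Z\le1,\qquad\int_y^\infty g(z)^2\,dz\le1/y.\tag{2}$$

We need three kinds of exceptions.

- A point $x$ is *$L$-crowded* if $\Pr_\sigma[mD(R_{v_\sigma(x)}\setminus\{x\})>L]>8/L+16\eta$.
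- A cell $v$ is *atypical* if $\int_0^{2T}|g_v(z)-g(z)|\,dz>2T\eta$.
- A point $x$ is *misplaced* if $\Pr_\sigma[v_\sigma(x)\text{ is atypical}]>9\eta$.

**Lemma 4.** *For every $D$ and every usable level:*

1. *For each $L\ge1$, fewer than $\kappa$ points are $L$-crowded.*
2. *Fewer than $\kappa$ points are misplaced.*
3. *If $D(\{y:D(y)\le1/m\})>\xi$, then $Z\ge3\zeta$.*

**Proof.** (1) Let $B$ be any set of $\kappa$ points. Sort the other points by nonincreasing mass and cut them into groups $G_1,G_2,\dots$ of size $\kappa$, the last possibly smaller. For a given $\sigma$, call $x\in B$ *alone* if its cell contains no other point of $B\cup G_1$. At most $2\,\mathrm{col}_\sigma(B\cup G_1)$ points of $B$ are not alone. This is at most $16\eta\kappa$ in expectation.

For $j\ge2$, at most $\mathrm{col}_\sigma(B\cup G_j)$ points of $G_j$ share a cell with a point of $B$. Each has mass at most $D(G_{j-1})/\kappa$. Summing over $j$, the expected total mass of such points is at most $8\eta$.

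Points that are alone occupy distinct cells. So the expected number of them whose cell holds additional mass greater than $L/m$ is at most $8\eta m/L=8\kappa/L$. Hence some point of $B$ is not $L$-crowded.

(2) By Fact 1, $\mathbb E_v|g_v(z)-g(z)|\le\eta^3$ for every $z$. Markov's inequality shows that at most $\eta^2dm=\eta\kappa d$ cells are atypical. For a set $B$ of $\kappa$ points, the number of pairs $(x,\sigma)\in B\times[d]$ with $v_\sigma(x)$ atypical is at most
$$\eta\kappa d+\sum_\sigma\mathrm{col}_\sigma(B)\le9\eta\kappa d.$$
Hence some point of $B$ is not misplaced.

(3) Among points of mass at most $1/m$, the 32-crowded ones have total mass at most $\eta\le\xi/2$. Each of the others lies in a cell of load at most 33 for at least half of the $\sigma$.

For $y\sim D$, the cell $v_\sigma(y)$ equals $v$ with probability $\ell(v)/(dm)$. Thus
$$\int_0^{33}g(z)\,dz\ge\mathbb E_v[\ell(v)\mathbf 1_{\ell(v)\le33}]\ge\xi/4.$$
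Cauchy–Schwarz gives $Z\ge\xi^2/528\ge3\zeta$. ∎

Let $B_m$ be the set of points that are $T^2$-crowded or misplaced. Then $|B_m|\le2\eta m$.

**Lemma 5.** *With $\mathrm{poly}(1/\xi)\log(1/\beta)$ queries one can compute $\widehat Z$ such that $|\widehat Z-Z|\le10\omega$ with probability at least $1-\beta/2$.*

**Proof.** Draw $y\sim D$, let $v=v_\sigma(y)$, and let $u$ be a random neighbor of $v$. Since $v$ has probability $\ell(v)/(dm)$, the mean of $\min\{1,\ell(u)/\ell(v)\}$ equals the mean of $\min\{\ell(u),\ell(v)\}$ over a uniform edge.

By Fact 1, both ends of a uniform edge have load above $z$ with probability $g(z)^2\pm\eta^3g(z)$. Integrating over $z$ shows that the mean is $Z\pm\eta^3$.

Let $a$ and $b$ be the conditional probabilities of $R_v$ and $R_u$ in their union. Then $\min\{1,\ell(u)/\ell(v)\}=b/\max\{a,b\}$, and the denominator is at least $1/2$. So $\mathrm{poly}(1/\omega)$ queries to the union give an estimate in $[0,1]$ with expected error at most $\omega$. Average independent repetitions. ∎

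Put $\tau^*=\max\{\xi/N,\xi/t_1^2\}$. If $\tau^*>\xi/N$, then $N>t_1^2$. In that case, for $\tau\in[\xi/N,\tau^*]$, let $m(\tau)$ be the largest power of two not exceeding $\min\{\xi/\tau,N/t_1\}$. This is a usable level, and
$$\xi/(2t_1)\le m(\tau)\tau\le\xi.$$

> **Algorithm 1: THRESHOLD$(x,\tau)$**
>
> 1. If $\tau\ge\tau^*$, sample from $D$. Return **Heavy** if the frequency of $x$ is at least $\tau$, and **Light** otherwise.
> 2. Set $m=m(\tau)$ and $\theta=m\tau$. Compute $\widehat Z$ at level $m$. If $\widehat Z<2\zeta$, return **Sparse**.
> 3. Repeat the following trial $\mathrm{poly}(1/\xi)\log(1/\beta)$ times.
>    - Draw $\sigma$, set $v=v_\sigma(x)$, and draw independent neighbors $u_1,u_2$ of $v$.
>    - For $j=1,2$, query $R_v\cup R_{u_j}$ repeatedly. Let $\hat a_j$ and $\hat b_j$ be the frequencies of $\{x\}$ and $R_{u_j}$. Use enough queries that all four frequencies have error at most $e_0:=\omega^3\theta/4$, except with probability $2\omega^2$.
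>    - Set $r_j=\theta\hat b_j/\hat a_j$, or $r_j=\infty$ if $\hat a_j=0$. Record $Y=\min\{T,r_1,r_2\}$.
> 4. Return **Heavy** if the average of $Y$ is less than $\widehat Z$, and **Light** otherwise.

**Lemma 6.** *THRESHOLD makes $\mathrm{poly}(1/\xi)\log(1/\beta)$ queries. With probability at least $1-\beta$, the following hold.*

1. *It returns Sparse only if $D(\{y:D(y)\le\tau/\xi\})\le\xi$.*
2. *Suppose $\tau\ge\tau^*$ or $x\notin B_{m(\tau)}$. Then it returns Heavy only if $D(x)\ge\tau/(1+\xi)$, and Light only if $D(x)\le(1+\xi)\tau$.*

**Proof.** The query bound holds because $1/\tau^*$ and $1/\theta$ are at most $\mathrm{poly}(1/\xi)$. The case $\tau\ge\tau^*$ follows from a Chernoff bound.

In the other case, assume that $\widehat Z$ is within $10\omega$ of $Z$ and that the average of $Y$ is within $10\omega$ of $\mathbb EY$. Part 1 follows from Lemma 4(3), since $\tau/\xi\le1/m$.

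For part 2 we may assume that the answer is not Sparse, so $Z\ge\zeta$. Put $w=mD(x)$, $\ell_j=\ell(u_j)$ and $G_j=mD(R_v\cup R_{u_j})$. Call a trial *good* if $v$ is not atypical, $mD(R_v\setminus\{x\})\le T^2$, and the four frequencies are accurate. Since $x\notin B_m$, a trial fails to be good with probability at most
$$9\eta+(8\omega^2+16\eta)+2\omega^2\le35\omega^2.$$
In a good trial, $G_j\le w+T^2+\ell_j$. If also $G_j>0$, then $G_j\hat a_j=w\pm e_0G_j$ and $G_j\hat b_j=\ell_j\pm e_0G_j$.

For every $v$ that is not atypical and every $y\le2T$,
$$\mathbb E[\min\{\ell_1,\ell_2,y\}\mid v]=\int_0^yg_v^2=\int_0^yg^2\pm4\omega.\tag{3}$$

*Case 1: $w\ge(1+\xi)\theta$.* Consider a good trial. If $\ell_j<2T$, then $e_0G_j\le\omega w$, so
$$r_j\le\frac{\theta(\ell_j+\omega w)}{(1-\omega)w}\le\frac{\ell_j}{1+\xi/2}+2\omega.$$
Together with $Y\le T$, this gives $Y\le\min\{\ell_1,\ell_2,2T\}/(1+\xi/2)+2\omega$. Trials that are not good contribute at most $35\omega$ to the mean. By (3),
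$$\mathbb EY\le\frac Z{1+\xi/2}+41\omega\le Z-200\omega.$$
The procedure therefore returns Heavy.

*Case 2: $w\le\theta/(1+\xi)$.* In a good trial $G_j\le2T^2+\ell_j$, so
$$r_j\ge\theta\,\frac{\ell_j-e_0(2T^2+\ell_j)}{w+e_0(2T^2+\ell_j)}.$$
This also holds when $G_j=0$, because the right side is then negative. The right side increases with $\ell_j$. For $\ell_j\le T/2$ we have $e_0(2T^2+\ell_j)\le\omega\theta$. Since also $r_j\ge0$, it follows that
$$Y\ge(1+\xi/2)\min\{\ell_1,\ell_2,T/2\}-2\omega.$$
This lower bound never exceeds $T$, and $Y\ge0$ in every trial. Using (2), (3) and the probability of a good trial,
$$\mathbb EY\ge(1+\xi/2)Z-50\omega\ge Z+200\omega.$$
The procedure therefore returns Light. ∎

### 3.3 The procedures WEIGH and REWEIGH

Let $X_0=\{x:D(\{y:D(y)\le D(x)\})\le\xi\}$ be the set of lightest points. It satisfies $D(X_0)\le\xi$.

**Lemma 7** (WEIGH). *There is a procedure that makes $\mathrm{poly}(1/\delta)\mathcal L$ queries from $\mathcal F_N$ and, on input $x\sim D$, returns $(1\pm\delta)D(x)$ with probability at least $1-\delta$.*

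**Intuition.** We would like to run a binary search on $\tau$. The difficulty is that $B_m$ has few points but may contain all the points much heavier than $1/m$. We therefore lower $\tau$ in steps that never overshoot $D(x)$ by too much.

**Proof.** Take $\xi=\delta/10$. Exclude three sets of points:

- the set $X_0$;
- points with $D(x)\le2\xi/N$;
- points with $x\in B_m$ and $D(x)\le1/(m\sqrt{\eta(m)})$ for some usable $m$.

By (1), their total mass is at most $5\xi$. Fix any other $x$.

Call $\tau$ *safe* if $\tau\ge\tau^*$, or if $D(x)\le1/(m\sqrt{\eta(m)})$ for $m=m(\tau)$. At a safe threshold both parts of Lemma 6 apply. Since $x\notin X_0$, the answer Sparse implies $D(x)>\tau/\xi$, so we read it as Heavy.

Suppose a safe $\tau\le\tau^*$ returns Light, and put $a=t(m(\tau))$. We claim that every $\tau'\ge\xi/N$ in $[\tau a^{-\gamma/4},\tau]$ is safe. Its level $m'$ satisfies $t(m')\ge a^{1-\gamma/4}/2$. For large enough $t_0$, this gives $\eta(m')^{-1/2}\ge a^{\gamma/4}$. Hence
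$$D(x)\le2\tau\le2a^{\gamma/4}\tau'\le\frac{2\xi}{m'\sqrt{\eta(m')}},$$
which proves the claim.

Start at $\tau^*$. While the answer is Light, replace $\tau$ by $\max\{\tau a^{-\gamma/4},\xi/N\}$. The answer at $\xi/N$ cannot be Light, so this stops. In terms of $j=\log(\xi/\tau)\in[0,\log N]$, each step but the last increases $j$ by $\Omega(1+\min\{j,\log N-j\})$. There are therefore $O(\log\log N)$ steps.

We now have an interval of safe thresholds with Heavy at its lower end and Light at its upper end. If the first answer was Heavy, we use $[\tau^*,1]$, since $D(x)\le1$. Bisect on a logarithmic scale until the ends are within a factor $1+\xi$, and return the lower end. Its relative error is at most $3\xi$.

The total number of calls is $O(\log\log N+\log(1/\xi))$. Set $\beta$ to be $\xi$ divided by this bound. ∎

The second procedure uses a known scale, and its input point need not come from $D$.

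**Lemma 8** (REWEIGH). *There is a procedure that makes $\mathrm{poly}(1/\delta)$ queries to $D$ from $\mathcal F_N$ and has the following guarantee. For all distributions $D$ and $\mu$ there is a set $X$ with $\mu(X)\le\delta$. Given any $x\notin X$ and any $\hat\mu\in[\mu(x)/2,2\mu(x)]$, the procedure returns $D(x)\pm\delta\mu(x)$ with probability at least $1-\delta$.*

**Proof.** We prove this with $O(\delta)$ in place of $\delta$, for $\delta\le1/2$. Take $\xi=\beta=\delta^3$. Call THRESHOLD at $\tau_j=j\delta\hat\mu$ for $1\le j\le\lceil\delta^{-2}\rceil$. Return the largest $\tau_j$ that gives Heavy, or 0 if there is none. If $\tau_1<\xi/N$, return 0 without making any calls.

Let $X$ consist of the points that satisfy at least one of the following:

- $\mu(x)<\delta/N$;
- $D(x)>\mu(x)/(2\delta)$;
- $x\in X_0$ and $D(x)\ge\delta\mu(x)/2$;
- $x\in B_m$ and $\mu(x)\le1/m$ for some usable $m$.

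These sets have $\mu$-mass at most $\delta$, $2\delta$, $2\xi/\delta$ and $2\xi$ respectively.

Let $x\notin X$. Then $\tau_1\ge\xi/N$. Every level used satisfies $m\le\xi/\tau_1\le1/\mu(x)$, so $x\notin B_m$.

We also have $D(x)\le\hat\mu/\delta\le\tau_j/\xi$. The answer Sparse therefore implies $x\in X_0$, and hence $D(x)<\delta\mu(x)/2\le\tau_j$. So Sparse may be read as Light.

The thresholds have spacing $\delta\hat\mu$ and reach $\hat\mu/\delta\ge D(x)$. By Lemma 6, the error is $O(\delta\hat\mu+\xi\hat\mu/\delta)=O(\delta)\mu(x)$. ∎

## 4 Algorithms for menus of size $M$

We may assume $M\le N$. Let $n=\max\{1,\lfloor M/C\rfloor\}$, and split $[N]$ into $n$ blocks whose sizes differ by at most one. Each block has $O(K)$ points. Obtain $\mathcal F_{N,M}$ from $\mathcal F_n$ by replacing each point with its block. By Lemma 3, and because $|\mathcal F_1|=1$, this menu has at most $M$ sets.

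Write $\overline D$ for the distribution that $D$ induces on the blocks. The menu supplies $\mathcal F_n$-queries to $\overline D$, and samples from $D_B$ for every block $B$. We now prove the upper bounds of Theorem 2.

### 4.1 Estimating distance

Put $r_B=D_2(B)/D_1(B)$. Then
$$d_{\rm TV}(D_1,D_2)=\mathbb E_{B\sim\overline D_1}\sum_{x\in B}\big(D_{1,B}(x)-r_BD_{2,B}(x)\big)_+.\tag{4}$$
The inner sum lies in $[0,1]$ and is 1-Lipschitz in $r_B$. Moreover, $r_B\le1/\epsilon$ except with probability $\epsilon$.

Draw $B\sim\overline D_1$. Estimate $D_1(B)$ with WEIGH, then estimate $D_2(B)$ with REWEIGH, taking $\mu=\overline D_1$ and $\delta=\epsilon^2$. This gives $r=r_B\pm O(\epsilon)$ with probability $1-O(\epsilon)$. If $D_1$ is known, WEIGH is not needed.

With $a=1/(1+r)$, the inner sum evaluated at $r$ is
$$\tfrac12\big((1+r)\,\|aD_{1,B}-(1-a)D_{2,B}\|_1+1-r\big).$$
Complete the two measures inside the norm to distributions by placing their missing mass on one common extra point. This increases the norm by the known amount $|1-2a|$, and we can sample both distributions. Fact 2 therefore estimates the norm to within $\epsilon^2$, with failure probability $\epsilon$, using $\mathrm{poly}(1/\epsilon)K/\log K$ queries.

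Clip the resulting estimates of the inner sum to $[0,1]$ and average over $O(1/\epsilon^2)$ blocks. The error is $O(\epsilon)$. Rescaling $\epsilon$ proves the last two rows of Table 1.

If we instead average $(1-r)_+$, we estimate $d_{\rm TV}(\overline D_1,\overline D_2)$. This costs $\mathrm{poly}(1/\epsilon)\mathcal L$ queries, or $\mathrm{poly}(1/\epsilon)$ when $D_1$ is known.

### 4.2 Testing identity and equality

Let $\Delta_B=d_{\rm TV}(D_{1,B},D_{2,B})$ if both masses of $B$ are positive, and $\Delta_B=0$ otherwise. By the triangle inequality,
$$d_{\rm TV}(D_1,D_2)\le d_{\rm TV}(\overline D_1,\overline D_2)+\mathbb E_{B\sim\overline D_1}\Delta_B.$$
We test each term for being zero versus at least $\epsilon/2$, with error probability $1/6$, and reject if either test rejects. If $D_1=D_2$, both terms vanish. If the distance is at least $\epsilon$, one term is at least $\epsilon/2$.

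Section 4.1 handles the first term. For the second, apply Lemma 1 and Fact 2 with $Q(t)=O(\sqrt K/t^2)$ for identity, and $Q(t)=O(K^{2/3}/t^{4/3}+\sqrt K/t^2)$ for equality. This proves the second and third rows.

### 4.3 Testing uniformity

It suffices to test the first term above with $O(1/\epsilon^2)$ queries. Put $\pi(B)=|B|/N=\Theta(1/n)$ and $f(B)=D(B)/\pi(B)$. Draw $B\sim\overline D$ and a random neighbor $B'$ in the constant-degree expander of $\mathcal F_n$. Let
$$\Delta=\left|\frac{D(B)}{D(B)+D(B')}-\frac{\pi(B)}{\pi(B)+\pi(B')}\right|.$$
Adding the contributions of the two orientations of each edge gives
$$\mathbb E\Delta=\Theta(1/n)\sum_{\text{edges }BB'}|f(B)-f(B')|.$$
Apply edge expansion to the level sets of $f$. The sum is then $\Omega(\sum_B|f(B)-\mathrm{median}(f)|)$, so $\mathbb E\Delta=\Omega(d_{\rm TV}(\overline D,\pi))$. Lemma 1 with $Q(t)=O(1/t^2)$ proves the first row. ∎

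## 5 Simulating an arbitrary COND algorithm

Theorem 1 follows by combining the two lemmas of this section.

### 5.1 Obtaining weighed samples

**Lemma 9.** *An $\alpha$-weighed sample can be drawn using $\mathrm{poly}(1/\alpha)(K+\mathcal L)$ queries from $\mathcal F_{N,M}$.*

**Proof.** Choose $i\in[k]$ uniformly and draw $B\sim\overline D_i$. Let $a=(D_1(B),\dots,D_k(B))$. Use WEIGH for $a_i$ and REWEIGH for the other coordinates. This gives $\hat a$ such that the event $E=\{|\hat a-a|\le\alpha|a|\}$ has probability at least $1-\alpha$.

For each $j$, let $\hat c_j$ be the empirical distribution of $O(K/\alpha^2)$ draws from $D_{j,B}$. Its expected $\ell_1$ error is at most $\alpha$. Put $V_j(y)=\hat a_j\hat c_j(y)$. Then
$$\mathbb E\Big[\mathbf 1_E\sum_{y\in B}|V(y)-p(y)|\ \Big|\ i,B\Big]\le2\alpha|a|.$$
Draw a fresh $x\sim D_{i,B}$ and output $(x,V(x))$. The pair $(i,x)$ has probability $D_i(x)/k\le|p(x)|/k$. Summing the last inequality over $i$ and $B$ gives
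$$\mathbb E\big[\mathbf 1_E\,|V(x)-p(x)|/|p(x)|\big]\le2k\alpha.$$
By Markov's inequality the output is $O(\sqrt\alpha)$-weighed. Rescale $\alpha$. ∎

### 5.2 Answering unrestricted queries

**Lemma 10.** *The output guarantee of Theorem 1 can be achieved with $\mathrm{poly}(1/\delta)$ ordinary samples and $q\cdot\mathrm{poly}(1/\delta)$ independent, identically distributed $\alpha$-weighed samples, where $1/\alpha=\mathrm{poly}(1/\delta)$.*

**Intuition.** We build a synthetic input by assigning random weights to the points of $[N]$, so that each weight occurs about as often as in $\mathbf D$. We reveal only the parts of it needed to answer $A$.

**Proof.** Assume $q\ge1$. Let $\rho$ be a sufficiently small constant multiple of $\delta^3$. Put $w=\rho^{k+2}$ and $\alpha=\rho^2/(4k)$. If $N<2k/w$, learn $\mathbf D$ from ordinary samples and run $A$ on the estimate. Assume from now on that $N\ge2k/w$.

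**The synthetic input.** Use empirical frequencies to obtain $\hat p$ with $|\hat p(x)-p(x)|\le\rho w$ for all $x$. This takes $\mathrm{poly}(1/\rho)$ samples for failure probability $\rho$, because $s$ samples have expected squared $\ell_2$ error at most $1/s$. Let $H=\{x:|\hat p(x)|\ge w\}$ and $N'=N-|H|$. Then $|H|\le k/w$ and $N'\ge N/2$. Points outside $H$ have $|p(x)|\le2w$.

Call a weighed sample *retained* if $x\notin H$ and $|V|\ge\rho/N$. Let $\nu$ be the subprobability law of $V$ on this event, and define
$$\Lambda(dv)=\frac{k}{N'|v|}\,\nu(dv)\le\frac{2k}\rho\,\nu(dv).$$
Let $\vartheta$ be the total mass of $\Lambda$. Accurate samples contribute at most $1/(1-\alpha)$ to it, and the others at most $2k\alpha/\rho$. So $\vartheta\le1+\rho$.

Estimate $\vartheta$ to within $\rho$, with failure probability $\rho$. Clip the estimate to $[\rho,1-\rho]$ and call it $\bar\vartheta$. We condition on the success of both estimation steps. Set
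$$b=-\ln(1-\bar\vartheta)/\bar\vartheta=O(\log(1/\rho)),\qquad f=\int_0^be^{-\vartheta u}\,du.$$
The integral equals 1 when $\vartheta$ is replaced by $\bar\vartheta$, and $|\vartheta-\bar\vartheta|\le2\rho$. Hence $|f-1|\le\rho b^2$.

Give each location $z\notin H$ an independent Poisson process of *atoms* with intensity $b\Lambda$. If the location has any atoms, *keep* one uniformly at random. The kept atom has subprobability law $f\Lambda$.

The weight vector of $z\notin H$ is its kept atom, or zero if it has none. The weight vector of $z\in H$ is $\hat p(z)$. Add a *background* weight $\rho/N$ to every coordinate at every location. Normalizing each coordinate defines the tuple $\widetilde{\mathbf D}$.

**Closeness.** Partition the points $x\notin H$ with $|p(x)|\ge2\rho/N$ into classes. To do so, round $|p(x)|$ to a power of $1+\rho$, and round $p(x)/|p(x)|$ to a grid of spacing $\rho$. Let $w_J$ be the largest norm in class $J$. Vectors in $J$ differ by $O(\rho w_J)$, and
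$$\sum_Jw_J=O(w\rho^{-k})=O(\rho^2),\qquad\sum_Jw_J|J|=O(1).$$

For the analysis, mark each atom with the point $x$ of the weighed sample it represents. Let $N_J$ count the kept atoms that are accurate and have a mark in $J$. Accurate samples from $J$ are always retained, so $N_J$ is binomial with mean
$$f(1\pm2\alpha)\sum_{x\in J}\Pr[\text{accurate}\mid x].$$
It follows that $\sum_Jw_J\big|\mathbb EN_J-|J|\big|=O(\rho b^2)$. By Cauchy–Schwarz,
$$\sum_Jw_J\sqrt{\mathrm{Var}\,N_J}\le\sum_Jw_J\sqrt{2|J|}=O(\rho).$$
The remaining kept atoms are inaccurate or come from points with $|p(x)|<2\rho/N$. Their expected total norm is at most $f(k\alpha+2\rho)=O(\rho)$. The true points with $|p(x)|<2\rho/N$, the errors on $H$, and the background also contribute $O(\rho)$.

In each class, match as many kept atoms to true points as possible. Match $H$ to itself, and extend the matching to a permutation of $[N]$. The expected total $\ell_1$ error is $O(\rho b^2)$, and normalization at most doubles it. By Markov's inequality, $\widetilde{\mathbf D}$ is $\delta$-close to a relabeling of $\mathbf D$ except with probability $\delta/4$.

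**Answering a query.** A query on $S$ to $\widetilde D_j$ can be answered by a race of exponential clocks. Each atom $v$ located in $S$ rings at rate $v_j$. The weights on $H\cap S$ and the background weights in $S$ have clocks of their own. Rings of atoms that are not kept are ignored. The location of the first other ring has distribution $(\widetilde D_j)_S$.

We run these races without generating the atoms in advance. A location outside $H$ is *hidden* until one of its atoms rings. Let $a_z\in\mathbb R^k_{\ge0}$ record, for each $j$, the total time for which $z$ has taken part in races for $\widetilde D_j$. By Poisson thinning, given the history, the atoms at hidden locations form independent Poisson processes with intensities
$$b\,e^{-\langle a_z,v\rangle}\Lambda(dv).\tag{5}$$
The first ring at a hidden location $z\in S$ therefore has intensity $v_j$ times (5) per unit time.

To generate these rings, make proposals at each hidden $z\in S$ at rate $bk/N'$. For each proposal, draw a weighed sample. If it is retained and has value $v$, accept it with probability $(v_j/|v|)e^{-\langle a_z,v\rangle}$. This gives exactly the required intensity.

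After an acceptance, generate the other atoms at $z$ from (5), by thinning a Poisson number of weighed samples with mean $2bk/\rho$. Then choose the kept atom uniformly among all atoms at $z$. If it is the atom that rang, answer $z$. Otherwise continue the race, with the weight of $z$ now known. This reproduces the interaction of $A$ with $\widetilde{\mathbf D}$ exactly.

The background clocks alone end a race in expected time $N/(\rho|S|)$. A query thus involves at most $2bk/\rho$ proposals and $O(b^2/\rho^2)$ weighed samples in expectation. Stop if the total number of samples exceeds $4/\delta$ times the resulting bound for $q$ queries. All the failure events together have probability at most $\delta$. ∎

## 6 A lower bound for every menu

The reduction below depends only on the *rank* of a menu, meaning the dimension of the span of its indicator vectors. The rank is at most the number of sets.

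**Theorem 3.** *Let $\mathcal F$ be a menu of rank at most $M$. Let $\varphi\in(0,1/4]$, and suppose $n=\lfloor\varphi N/(2M)\rfloor\ge1$. There is a map $P\mapsto D^P$ from distributions on $[n]$ to distributions on $[N]$ such that:*

1. *The uniform distribution is mapped to the uniform distribution.*
2. *For all $P$ and $P'$,*
$$(\tfrac12-\varphi)\,d_{\rm TV}(P,P')\le d_{\rm TV}(D^P,D^{P'})\le\tfrac12\,d_{\rm TV}(P,P').$$
3. *Every $S\in\mathcal F$ has $D^P(S)=|S|/N$, and a query to $D^P$ on $S$ can be simulated exactly with one sample from $P$.*

**Proof.** Consider the nonnegative $N\times2n$ matrices $W$ that satisfy
$$\sum_iW(x,i)=1\quad(x\in[N]),\qquad\sum_{x\in S}W(x,i)=\frac{|S|}{2n}\quad(S\in\mathcal F,\ i\in[2n]).$$
They form a polytope, which contains the constant matrix. The second family of equations says that $W(\cdot,i)-1/(2n)$ is orthogonal to each indicator vector. The whole system therefore has rank at most $N+2nM\le(1+\varphi)N$.

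Take a vertex $W$ of the polytope. It has at most $(1+\varphi)N$ nonzero entries, and at least one in each row. So all but at most $\varphi N$ rows are unit vectors.

Let $n_i$ be the number of rows equal to the $i$th unit vector. Since $[N]\in\mathcal F$, we have $n_i\le N/(2n)$. The deficits $N/(2n)-n_i$ sum to at most $\varphi N$. Hence at least $n$ columns have $n_i\ge(1-2\varphi)N/(2n)$. Number these columns $1,\dots,n$.

Put $\widetilde P(i)=P(i)/2$ for $i\le n$ and $\widetilde P(i)=1/(2n)$ for $i>n$. Define
$$D^P(x)=\frac{2n}N\sum_iW(x,i)\widetilde P(i).$$
Part 1 follows from the row sums.

For part 3, the equations give $D^P(S)=|S|/N$. To answer a query, draw $i\sim\widetilde P$ and return $x\in S$ with probability $2nW(x,i)/|S|$. The answer has probability $ND^P(x)/|S|$, as required.

Taking $S=[N]$ shows that $D^P$ is the image of $\widetilde P$ under a fixed randomized map. This gives the upper bound in part 2. Counting only the unit rows gives the lower bound:
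$$\|D^P-D^{P'}\|_1\ge\sum_{i\le n}n_i\cdot\frac{2n}N\cdot\frac{|P(i)-P'(i)|}2\ge(\tfrac12-\varphi)\|P-P'\|_1.\qquad∎$$

**Proof of the lower bounds in Theorem 2.** Fix a sufficiently small constant $\varphi$. If $n<2$, then $K=O(1)$, and the bounds follow from the $\Omega(1/\epsilon^2)$ lower bound for testing uniformity with COND [CRS15].

Otherwise $n=\Theta(K)$. By Theorem 3, a $q$-query tester with parameter $\epsilon$ gives a $q$-sample tester on $[n]$ with parameter $4\epsilon$. This holds for both uniformity and equality. Similarly, an estimator for the distance to uniformity with error $\epsilon$ gives one on $[n]$ with error $2\epsilon+2\varphi$. Fact 2 now gives all five lower bounds. ∎

## 7 Conclusion

For tolerant label-invariant tasks, $N$ conditioning sets retain the power of unrestricted conditional sampling up to a factor $\tilde O(\log\log N)$. For the basic problems, a menu of $M<N$ sets in effect divides the domain size by $M$, and no menu does better.

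Several questions remain. One is to construct the menu explicitly while keeping the polynomial dependence on $1/\epsilon$. Another is to find the exact dependence on $\epsilon$ when $M$ is close to $N$, which we have done only for uniformity. We also do not know the best possible overhead in Theorem 1 when $M=N$. Finally, Theorem 1 needs both label invariance and tolerance. It would be interesting to find the trade-off between sets and queries without these assumptions.
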